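# Finite Termination for Cheeger Cut Clustering: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Bresson, Laurent, Uminsky and von Brecht proved that their steepest descent algorithm for the $\ell_1$-relaxation of the Cheeger cut accumulates only at critical points, and that it either converges or accumulates on a continuum. We give a shorter proof of a stronger statement: after finitely many steps the iterates are constant and equal to a critical point. The proof combines one descent inequality with the pigeonhole principle. It uses no compactness, no continuity of set-valued maps and no hypothesis on the energy landscape. It also covers the inverse power method, for which those authors obtained global convergence only under additional assumptions. We then give short proofs of local convergence and of their classification of local minima, and we bound the number of iterations.

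## 1 Introduction

Let $V=\{x_1,\dots,x_n\}$ be the vertices of a connected graph with symmetric weights $w_{i,j}\ge 0$. The Cheeger cut problem asks for a partition of $V$ into two large, weakly connected parts:

$$\text{Minimize}\quad \mathcal C(S)=\frac{\mathrm{Cut}(S)}{b(S)}\qquad\text{over }\ \emptyset\ne S\subsetneq V. \tag{1}$$

Here $\mathrm{Cut}(S)=\sum_{x_i\in S,\,x_j\notin S}w_{i,j}$ and $b(S)=\min(|S|,|S^c|)$. Its $\ell_1$-relaxation [10, 3] is to minimize $E(f)=T(f)/B(f)$ over non-constant $f\in\mathbb R^n$, where

$$T(f)=\tfrac12\sum_{i,j}w_{i,j}|f_i-f_j|,\qquad B(f)=\sum_i|f_i-\mathrm{med}(f)|=\min_{t\in\mathbb R}\|f-t\mathbf 1\|_1. \tag{2}$$

We take $\mathrm{med}(f)$ to be the $\lceil n/2\rceil$-th smallest entry of $f$. A non-constant $f$ is a *critical point* if $E(f)v\in\partial T(f)$ for some $v\in\partial B(f)$.

Bresson, Laurent, Uminsky and von Brecht [1] study two algorithms for this problem: a steepest descent (SD) scheme and a normalized form of the inverse power method (IPM) of Hein and Bühler [3]. Write $\|\cdot\|$ for the Euclidean norm and, for non-constant $y$, put

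$$\Pi(y)=\frac{y-\mathrm{med}(y)\mathbf 1}{\|y-\mathrm{med}(y)\mathbf 1\|}\ \in\ \mathcal S_0^{n-1}:=\{f:\|f\|=1,\ \mathrm{med}(f)=0\}.$$

Table 1 describes one step of each algorithm. The subgradient $v$ is arbitrary, so we write $z\in\mathcal A_{\rm SD}(f)$ or $z\in\mathcal A_{\rm IPM}(f)$. As in the theorems of [1], the inner problems are solved exactly and the iteration runs without a stopping tolerance.

**Table 1.** One step from $f\in\mathcal S_0^{n-1}$ to $z$, with $\lambda=E(f)$ and a fixed constant $c>0$.

| $\mathcal A_{\rm SD}$ | $\mathcal A_{\rm IPM}$ |
|---|---|
| Choose $v\in\partial B(f)$ | Choose $v\in\partial B(f)$ |
| $\hat h=\arg\min_u\ T(u)+\frac{\lambda}{2c}\lVert u-f-cv\rVert^2$ | $D=\min_{\lVert u\rVert\le1}\ T(u)-\lambda\langle v,u\rangle$, attained at $g$ |
| $z=\Pi(\hat h)$ | $z=\Pi(g)$ if $D<0$, and $z=f$ if $D=0$ |

The main convergence theorem of that paper [1, Theorem 2] makes two assertions about every SD sequence $\{f^k\}$:

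1. All of its accumulation points are critical points.
2. If it does not converge, then its accumulation points form a continuum in $\mathcal S_0^{n-1}$.

The proof in [1] derives a descent inequality and shows that $\|f^{k+1}-f^k\|\to0$. It then proves that the proximal step is a closed set-valued map and passes to the limit along convergent subsequences. The second assertion comes from a theorem of Ostrowski.

Later analyses of this and related schemes also pass from a descent inequality to a convergent subsequence. These include the work of Jost, Setzer and Hein [4], Zhang and Li [11], and Qi, Huang, Yang and Huang [7]. The last two papers also obtain convergence of the whole sequence, but for denominators that are differentiable where they are positive, which excludes $B$. The recent analysis of a dual-norm power method [5] is subsequential as well.

We keep the descent inequality, which is essentially that of [1, 3] and which we reprove. One observation replaces everything after it: *infinitely many iterates order the vertices in the same way, and any one of them already has the limiting energy.* Hence the sequence is eventually constant. Both assertions follow, and the continuum never occurs.

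That polyhedral structure can force finite termination is a classical idea, known for the proximal point method [8] and for difference-of-convex programming [6]. For graph cuts, finite termination is proved in [4, Theorem 5] for a variant that drops the proximal term and adds thresholding, and the method of [9] has binary iterates by design. Those methods work with a finite set of cuts, whereas the maps in Table 1 are not restricted to cuts. The dependence of $\partial T(f)$ on the ordering of $f$ alone is well known, and [2] uses it to show that the graph 1-Laplacian has finitely many eigenvalues. To our knowledge, finite termination of the unmodified algorithms in Table 1 is new.

Section 2 analyzes a single step and Section 3 proves finite termination. **Section 2.1 and the proof of Theorem 1 make up the entire proof of the main theorem of [1].** Section 4 treats local convergence. Section 5 classifies the local minima and counts the iterations.

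## 2 Properties of $\mathcal A_{\rm SD}$ and $\mathcal A_{\rm IPM}$

This section attaches a residual to each step. A large residual forces the energy to drop, while a small one bounds the energy of every function that is ordered like the new iterate.

### 2.1 The SD Step

We need two textbook facts. First, $T$ and $B$ are seminorms that vanish on constants, and for any seminorm $N$,

$$q\in\partial N(f)\iff \langle q,f\rangle=N(f)\ \text{ and }\ \langle q,u\rangle\le N(u)\ \text{ for all }u. \tag{3}$$

In particular all subgradients of $T$ and $B$ are orthogonal to $\mathbf 1$, so $\partial B$ coincides with the set $\partial_0B$ used in [1].

Second, write $f\sim u$, and say that $f$ and $u$ have the same *ordering*, if $\mathrm{sign}(f_i-f_j)=\mathrm{sign}(u_i-u_j)$ for all $i,j$. There are finitely many orderings, and $\Pi(y)\sim y$. The subdifferential of $|t|$ depends only on the sign of $t$, so the sum rule gives

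$$f\sim u\ \Longrightarrow\ \partial T(f)=\partial T(u). \tag{4}$$

**Lemma 1 (Residual of the SD Step).** *Let $f\in\mathcal S_0^{n-1}$, $\lambda=E(f)$ and $v\in\partial B(f)$. The output $z$ of the SD step is well defined, and there is $p\in\partial T(z)$ whose residual $r=\lambda v-p$ satisfies:*

*(a) If $r=0$, then $z=f$ and $f$ is a critical point.*

*(b) $\|r\|^2\le\sqrt n\,\big(\lambda/c+\|r\|\big)\big(E(f)-E(z)\big)$.*

*(c) $E(u)\le E(f)+\|r\|$ for every $u\in\mathcal S_0^{n-1}$ with $u\sim z$.*

*Proof.* Put $a=\lambda/c$ and $y=a\hat h$. Optimality of $\hat h$ says that $p:=af+\lambda v-y$ belongs to $\partial T(\hat h)=\partial T(y)$. Thus

$$p\in\partial T(y),\qquad y=af+r. \tag{5}$$

By (3) we have $\langle r,f\rangle=T(f)-\langle p,f\rangle\ge0$, and so

$$\|r\|^2\le\langle r,y\rangle=\lambda\langle v,y\rangle-T(y)\le\lambda B(y)-T(y). \tag{6}$$

If $r=0$, then $y=af$, so $z=f$ and $\lambda v=p\in\partial T(f)$. This proves (a), and (b) is then trivial.

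If $r\ne0$, then (6) forces $B(y)>0$, so $z=\Pi(y)$ is defined and $p\in\partial T(z)$. The right side of (6) equals $B(y)(E(f)-E(z))$, and $B(y)\le\sqrt n\|y\|\le\sqrt n(a+\|r\|)$. This proves (b).

For (c), note that $p\in\partial T(u)$ by (4). Hence

$$T(u)=\langle p,u\rangle=\lambda\langle v,u\rangle-\langle r,u\rangle\le\lambda B(u)+\|r\|.$$

Now divide by $B(u)=\|u\|_1\ge1$. □

### 2.2 The IPM Step

The inverse power method is the case $a=0$ of the same computation.

**Lemma 2 (Residual of the IPM Step).** *The conclusions of Lemma 1 hold for the IPM step, with any $c>0$ in (b).*

*Proof.* Let $\Phi(u)=T(u)-\lambda\langle v,u\rangle$. Then $\Phi(f)=0$, so $D\le0$, and homogeneity gives $\Phi(u)\ge D\|u\|$ for all $u$.

If $D=0$, then $z=f$ and $p:=\lambda v\in\partial T(f)$ by (3). Thus $r=0$, and (a) and (b) hold.

If $D<0$, then

$$\Phi(u)+\tfrac12\|u\|^2\ \ge\ D\|u\|+\tfrac12\|u\|^2\ \ge\ -\tfrac12D^2.$$

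The nonzero vector $y=-Dg$ attains this bound, since $\Phi(y)=-D^2$ and $\|y\|\le|D|$. Optimality of $y$ gives $p:=\lambda v-y\in\partial T(y)$. This is (5) with $a=0$ and $r=y\neq0$. As in Lemma 1, it follows that (6) holds, that $z=\Pi(y)$ is defined with $p\in\partial T(z)$, and that (b) holds.

In both cases (c) follows as before, since its proof used only $p\in\partial T(z)$ and $v\in\partial B(f)$. □

## 3 Global Convergence of $\mathcal A_{\rm SD}$ and $\mathcal A_{\rm IPM}$

From now on $\mathcal A$ denotes either algorithm, and (a), (b), (c) refer to the corresponding lemma.

**Theorem 1 (Finite Termination).** *Let $f^0\in\mathcal S_0^{n-1}$ and $f^{k+1}\in\mathcal A(f^k)$ for all $k$. Then there is an $m$ such that $f^m$ is a critical point and $f^k=f^m$ for all $k\ge m$.*

*Proof.* Let $r^k$ be the residual of the step from $f^k$ to $f^{k+1}$. By (b), the energies $E(f^k)$ are non-increasing, so they have a limit $\lambda^*\ge0$. Again by (b),

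$$\frac{\|r^k\|^2}{E(f^0)/c+\|r^k\|}\le\sqrt n\,\big(E(f^k)-E(f^{k+1})\big)\longrightarrow0, \tag{7}$$

and therefore $r^k\to0$.

As there are finitely many orderings, some $m$ satisfies $f^m\sim f^{k+1}$ for infinitely many $k$. For these $k$, (c) gives

$$E(f^m)\le E(f^k)+\|r^k\|\longrightarrow\lambda^*.$$

Hence $E(f^k)=\lambda^*$ for all $k\ge m$. Then $r^k=0$ for all $k\ge m$ by (b), and (a) finishes the proof. □

An SD sequence therefore converges, and its only accumulation point is critical. This proves both assertions of [1, Theorem 2] for every starting point, every $c>0$ and every choice of subgradients. It also gives the conclusions of [1, Corollaries 1–3] without their hypotheses on the critical points.

**Remark 1 (Disconnected Graphs).** Connectedness served only to ensure $E(f)>0$, which the SD step needs in order to be well defined. A function of zero energy is a global minimum and a critical point. If the algorithm stays at such a function once it reaches one, then Theorem 1 holds for every graph, with $p=r=0$ at those steps.

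## 4 Local Convergence at Strict Local Minima

Call $f^*\in\mathcal S_0^{n-1}$ a *strict local minimum* if $E(f)>E(f^*)$ for all $f\in\mathcal S_0^{n-1}\setminus\{f^*\}$ close enough to $f^*$. The Lyapunov argument in [1, Theorem 1] is stated for an abstract class of maps. For the two algorithms it shows that a local minimum which is an isolated critical point attracts all nearby starting points.

Such a minimum is strict. Indeed, if $f$ is any local minimum and $v\in\partial B(f)$, then the convex function $T-E(f)\langle v,\cdot\rangle\ge T-E(f)B$ is nonnegative near $f$ and vanishes at $f$. So every local minimum is critical. A non-strict local minimum is a limit of other local minima, and hence is not an isolated critical point.

The next theorem therefore contains local convergence for both algorithms, and shows that it takes a single step.

**Theorem 2 (Capture in One Step).** *If $f^*$ is a strict local minimum, then $\mathcal A(f)=\{f^*\}$ for all $f\in\mathcal S_0^{n-1}$ close enough to $f^*$.*

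*Proof.* Suppose instead that $f^j\to f^*$ and $z^j\in\mathcal A(f^j)$ with $z^j\ne f^*$. Let $v^j$ and $r^j$ be the subgradients and residuals of these steps, and put $\lambda^*=E(f^*)$. The $v^j$ are bounded by (3). Passing to a subsequence, we may assume that $v^j\to v$, that $z^j\to z\in\mathcal S_0^{n-1}$, and that all the $z^j$ have the same ordering. By (3), $v\in\partial B(f^*)$.

We first show that $z=f^*$. Each step satisfies $T(z^j)\le E(f^j)\langle v^j,z^j\rangle$. This follows from (6) when $r^j\ne0$ and from $z^j=f^j$ otherwise. In the limit $T(z)\le\lambda^*\langle v,z\rangle$, so for $\epsilon>0$,

$$T(f^*+\epsilon z)\le T(f^*)+\epsilon T(z)\le\lambda^*\langle v,f^*+\epsilon z\rangle\le\lambda^*B(f^*+\epsilon z).$$

For small $\epsilon$, strictness forces $\Pi(f^*+\epsilon z)=f^*$, so $z=\alpha f^*+\beta\mathbf 1$ for some $\alpha,\beta$. Since $0<T(z)\le\lambda^*\langle v,z\rangle=\alpha T(f^*)$, we have $\alpha>0$. Thus $z=\Pi(z)=f^*$.

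It follows that $E(f^j)-E(z^j)\to0$, so $r^j\to0$ by (b). For each fixed $i$, (c) now gives $E(z^i)\le E(f^j)+\|r^j\|\to\lambda^*$. As $z^i\to f^*$ and $z^i\ne f^*$, this contradicts strictness. □

## 5 Energy Landscape of the Cheeger Functional

Orderings also give a direct proof of the classification of local minima in [1, Theorem 4], without describing the faces and extreme points of the total variation sphere. The only tool is the standard coarea formula, which underlies the exactness of the relaxation [10, 4].

Let $S_1\subseteq\dots\subseteq S_k$ be nonempty proper subsets of $V$, and let $f=\beta\mathbf 1+\sum_id_i\chi_{S_i}$ with all $d_i>0$. Then

$$T(f)=\sum_id_i\,\mathrm{Cut}(S_i),\qquad B(f)=\sum_id_i\,b(S_i). \tag{8}$$

To see this, list the vertices so that every $S_i$ is an initial segment. On the cone of functions that are non-increasing along the list, the median is the value at a fixed vertex, and no difference in (2) changes sign. Hence $T$ and $B$ are linear on this cone, which gives (8).

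A function with values $t_1>\dots>t_{k+1}$ has the above form, with *level sets* $S_i=\{f\ge t_i\}$ and $d_i=t_i-t_{i+1}$ for $1\le i\le k$. By (8), **$E(f)$ is an average, with positive weights, of the values of $\mathcal C$ on the level sets of $f$.** In particular $\min E=\min\mathcal C$, and $f$ is a global minimum exactly when all of its level sets solve (1).

### 5.1 Local Minima

**Definition 1 (Combinatorial Local Minima [1]).** A nonempty proper subset $S$ is *compatible* with a chain $S_1\subsetneq\dots\subsetneq S_k$ of such subsets if, for each $i$, either $S\subseteq S_i$ or $S_i\subseteq S$. The chain is a *$k$-local minimum* if $\mathcal C(S_1)=\dots=\mathcal C(S_k)\le\mathcal C(S)$ for every compatible $S$.

**Theorem 3 (Classification of Local Minima [1]).** *A function $f$ with $k+1\ge2$ distinct values is a local minimum of $E$ if and only if its level sets $S_1\subsetneq\dots\subsetneq S_k$ form a $k$-local minimum. In that case $E(f)=\mathcal C(S_i)$ for all $i$.*

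*Proof.* Let $f$ be a local minimum and let $S$ be compatible with its level sets. By (8), for $\epsilon>0$,

$$E(f+\epsilon\chi_S)=\frac{T(f)+\epsilon\,\mathrm{Cut}(S)}{B(f)+\epsilon\,b(S)}.$$

This is at least $E(f)$ for small $\epsilon$, so $\mathcal C(S)\ge E(f)$. In particular $\mathcal C(S_i)\ge E(f)$ for all $i$. Equality must hold for every $i$, because $E(f)$ is an average of these numbers.

Conversely, suppose that the level sets form a $k$-local minimum. If $u$ is close enough to $f$, then every strict inequality $f_i>f_j$ persists for $u$, so each $S_i$ is also a level set of $u$. All level sets of $u$ are therefore compatible with the chain. Averaging gives $E(u)\ge\mathcal C(S_1)=E(f)$. □

The explicit formula of [1, Theorem 4] is a restatement of this result. The function $f_S$ used there equals $\chi_S/\mathrm{Cut}(S)$ up to an additive constant. So the functions $\alpha\sum_i\theta_if_{S_i}+\beta\mathbf 1$ with $\alpha>0$, $\theta_i>0$ and $\sum_i\theta_i=1$ are exactly those with level sets $S_1,\dots,S_k$. The case $\alpha<0$ follows from $E(-f)=E(f)$.

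### 5.2 The Number of Iterations

Testing the residual against level sets makes Theorem 1 quantitative.

**Theorem 4 (Iteration Bound).** *Suppose that distinct values of $\mathcal C$ differ by at least $\delta>0$, and put $\rho=E(f^0)/\delta$. Then the number of indices $k$ with $f^{k+1}\ne f^k$ is at most*

$$2+2(1+\sqrt n)\rho+4\sqrt n\,\rho^2/c.$$

*For the IPM the last term may be omitted.*

*Proof.* Consider a step from $f$ to $z\ne f$, with $\lambda,v,p,r$ as in Section 2. By (a) and (b), $E(z)<E(f)$. By averaging, choose a level set $S$ of $f$ with $\mathcal C(S)\le E(f)$ and a level set $S'$ of $z$ with $\mathcal C(S')\ge E(z)$.

For the level sets $S_i$ of $f$, the inequalities $\langle v,\chi_{S_i}\rangle\le b(S_i)$ add up with weights $d_i>0$ to the equality $\langle v,f\rangle=B(f)$. Each is therefore an equality, and $\langle v,\chi_S\rangle=b(S)$. In the same way $\langle p,\chi_{S'}\rangle=\mathrm{Cut}(S')$. Since $r\perp\mathbf 1$, we also have $|\langle r,\chi_U\rangle|\le b(U)\|r\|$ for every $U\subseteq V$. Hence

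$$\mathcal C(S)\ge\frac{\langle p,\chi_S\rangle}{b(S)}\ge\lambda-\|r\|,\qquad \mathcal C(S')=\frac{\langle p,\chi_{S'}\rangle}{b(S')}\le\lambda+\|r\|.$$

If $\|r\|<\delta/2$, these bounds force $\mathcal C(S')\le\mathcal C(S)$, so the interval $[E(z),E(f)]$ contains a value of $\mathcal C$. The intervals of different steps have positive length and disjoint interiors, so each value lies in at most two of them. At most $\rho+1$ values of $\mathcal C$ lie in $[0,E(f^0)]$. There are thus at most $2(\rho+1)$ steps of this kind.

If $\|r\|\ge\delta/2$, then by (7) the energy drops by at least $\delta^2/\big(\sqrt n\,(4E(f^0)/c+2\delta)\big)$. There are at most $\sqrt n\,(4\rho^2/c+2\rho)$ steps of this kind. Adding the two counts gives the bound. For the IPM, Lemma 2 allows us to let $c\to\infty$. □

For integer weights, the values of $\mathcal C$ are fractions with denominators at most $n/2$, so we may take $\delta=4/n^2$. Moreover $E(f^0)\le\max\mathcal C\le\Delta$, where $\Delta$ is the largest weighted degree. From any starting point, the IPM therefore reaches a critical point in $O(\Delta n^{5/2})$ steps, and the SD algorithm with fixed $c$ does so in $O(\Delta^2n^{9/2})$ steps. These bounds count exact solutions of the inner problem, and the critical point reached need not be a local minimum.
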